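# The Price of Periodic Fusion in Hierarchical Push-Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical push-sum (HPS) averages data across sub-networks with lossy links. Every $\Gamma$ rounds, a server mixes the states of one designated agent per sub-network. The known bound on its convergence time is exponential in $BD^*$, where $B$ bounds the length of link outages and $D^*$ is the largest diameter of a sub-network.

We determine the worst-case convergence time on fixed bidirectional sub-networks of at most $n$ agents, up to constant factors in the exponent. For the prescribed period $\Gamma=BD^*$ it is $n^{\Theta(B)}$. For bounded degrees we find the order of the exponent for every $\Gamma$. The lower bound holds on every bounded-degree regular expander, although the same agents joined by ordinary lossy links need only $2^{O(B)}n^{O(1)}$ rounds. Thus the hierarchy can cause a superpolynomial slowdown. The upper bound rests on a new return estimate for reversible Markov chains run at an adversarial speed.

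## 1 Introduction

Sensor fields, vehicle fleets and power grids estimate their state from measurements scattered over many devices. In "consensus + innovation" methods, each device alternates between using a new measurement and averaging with its neighbors. Averaging becomes the bottleneck when the network is large and its links drop packets.

Mclaughlin, Ding, Erdogmus and Su [1] address this bottleneck with a hierarchy. Each of $M$ sub-networks runs a loss-tolerant push-sum, and a parameter server (PS) periodically fuses the states of $M$ designated agents. With degrees at most $\Delta$ and period $\Gamma=BD^*$, their Theorem 1 bounds the convergence time by
$$\Gamma M^2(\Delta+1)^{4BD^*}\tag{1}$$
up to a logarithmic factor. Powers of the same exponential enter their estimation and tracking bounds. Since partitioning reduces $D^*$, they conclude that it accelerates convergence.

In this paper, we ask how far (1) can be improved. The answer depends on a feature that a single network lacks. The PS only sees what the designated agents hold at predictable instants, and well-timed outages can leave those agents almost empty at exactly those instants.

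**Contributions.**

- **A lower bound.** On all bounded-degree regular expanders, HPS with $\Gamma=BD^*$ needs $n^{\Omega(B)}=e^{\Omega(BD^*)}$ fusions (Theorem 1). This can be superpolynomially slower than using no hierarchy (Corollary 1). The estimation and tracking algorithms of [1] inherit the slowdown (Theorem 5).
- **A matching upper bound.** On all fixed bidirectional sub-networks, every agent always holds mass at least $n^{-O(B)}$ (Theorem 2). HPS converges in $\Gamma n^{O(B)}\log(nM)$ rounds, whatever the degrees and diameters (Theorem 3). On paths, by comparison, (1) is $e^{\Theta(Bn)}$.
- **The dependence on the period.** For bounded degrees and $2\le M\le n$, the logarithm of the worst-case number of fusions is $\Theta(\log n+B+\min\{\Gamma,B\log n\})$ (Theorem 4).

## 2 Related Work

### 2.1 Hierarchical algorithms

HPS was introduced in [1] and applied to social learning, with the same consensus bound, in [2]. The simulations in [1] use random failures and favor HPS over a single network obtained by linking the clusters. We make the same comparison in the worst case of their failure model. We know of no earlier lower bound for HPS.

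### 2.2 Fault-tolerant algorithms

Push-sum is due to Kempe, Dobra and Gehrke [3]. Hadjicostis, Vaidya and Domínguez-García [4] made it tolerate packet loss through running sums. Su [5] proved a rate for the variant used in HPS, using the mass lower bound $(\Delta+1)^{-2(nB+1)}$. Analyses that allow delays [6, 7] likewise use entrywise bounds that are exponentially small in the delay times the size or the diameter. Those results cover directed graphs, while our upper bounds use bidirectionality. For stationary random updates and losses, rates have been expressed through Lyapunov exponents [8, 9].

### 2.3 Comparison with Previous Work

Technically, the closest work concerns controlled random walks. Gurel-Gurevich, Peres and Zeitouni [10] study a walk on $\mathbb Z$ whose speed is controlled. Their closing remark indicates polynomial bounds on the least probability of being at the origin at a given time. Armstrong and Zeitouni [11] obtain decay exponents for controlled martingales in $\mathbb R^d$. We share two ideas with [10]: making the walk fast near the target and slow elsewhere, and approaching the target through a sequence of scales. The proofs in [10, 11] use Euclidean scaling. Our Lemma 2 needs no geometric assumption.

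Several other ingredients are known. The alternative between spreading out and having a large Rayleigh quotient is familiar from small-set expansion [12]. The bound on confining a walk in an expander goes back to Ajtai, Komlós and Szemerédi; see [13]. Lemma 3(c) adapts the potential method of Coppersmith, Tetali and Winkler [14] for collisions under an adversarial scheduler.

## 3 Problem Formulation

### 3.1 System Model

There are $M$ sub-networks $G(\mathcal V_i,\mathcal E_i)$, each with between $2$ and $n$ agents, and $N$ agents in total. Agent $x$ has out-degree $d_x\le\Delta$ and input $w_x$. The goal is to compute $\bar w=\frac1N\sum_xw_x$. The designated agent of sub-network $i$ is $v_i$. Logarithms are natural unless a base is shown.

**Assumption 1.** Each sub-network is fixed, connected and bidirectional: $(x,y)\in\mathcal E_i$ implies $(y,x)\in\mathcal E_i$.

Within a sub-network, let $P(x,y)=1/(d_x+1)$ if $y=x$ or $y$ is a neighbor of $x$, and $P(x,y)=0$ otherwise. We call the sub-network a *$(\Delta,\theta)$-expander* if it is $\Delta$-regular and the second largest eigenvalue of $P$ is at most $1-\theta$, where $0<\theta\le 1$.

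By Friedman's theorem [15], for every large even $n$ some $3$-regular graph on $n$ vertices has second adjacency eigenvalue at most $2.9$. Such a graph is a $(3,1/40)$-expander.

### 3.2 Threat Model

A *failure pattern* specifies which directed links are operational in each round. Senders do not observe it. Communication with the PS never fails.

**Assumption 2.** Each link is operational at least once in any $B$ consecutive rounds.

Both assumptions are in force throughout. They describe a special case of the model of [1], so our lower bounds apply to that model.

### 3.3 The Algorithm and Its Convergence Time

We write Algorithm 1 of [1] in its augmented-graph form. Agent $x$ holds a value and a mass $(z_x,m_x)$, initially $(w_x,1)$. Each link has a buffer, initially zero. The buffer is the difference between the sender's running sums and the receiver's last copy of them. Round $t\ge1$ has four steps.

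1. **Split.** Each agent $x$ divides its pair into $d_x+1$ equal shares. It keeps one and adds one to the buffer of each outgoing link.
2. **Deliver.** The buffer of each operational link is emptied into its receiver.
3. **Split** again, as in step 1.
4. **Fuse,** if $\Gamma$ divides $t$. Each designated agent gives half of its pair to the PS, which divides the total equally among the designated agents.

For $M=1$, step 4 has no effect and this is the single-network algorithm of [5].

The *convergence time* $T$ of a system is the least $t_0$ such that
$$|z_x[t]/m_x[t]-\bar w|\le1/4$$
for all $t\ge t_0$, all agents, all inputs in $[0,1]$ and all failure patterns.

## 4 Limits of Hierarchical Average Consensus under Packet-dropping Failures

The proofs for this section are in Appendix A.

**Theorem 1.** Let $M\ge2$, and let every sub-network be a $(\Delta,\theta)$-expander on $n$ agents, with any designated agent. Let $R,b$ be positive integers with $(\Delta+1)^R\le n/2$, $b<B$ and $Rb<\Gamma$. Put $p=\sqrt n\,e^{-\theta Rb/2}$. Then
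$$T\ \ge\ \Gamma\left\lfloor\tfrac1{13}\max\{n,1/p\}\right\rfloor .$$
In particular, there are $c,n_0>0$, depending only on $\Delta$ and $\theta$, such that $T\ge\Gamma n^{cB}$ whenever $\Gamma=BD^*$, $B\ge2$ and $n\ge n_0$.

The failure pattern is a shell of broken links that closes in on the designated agent before each fusion. Mass outside the shell cannot arrive in time. Mass inside it moves freely, and almost all of that mass ends up outside.

**Remark 1.** The pattern is mild. Both directions of a link fail together, and each link has at most one outage per period. For $\Gamma=BD^*$, every link is down in less than a $1/D^*$ fraction of the rounds.

**Remark 2.** Contacting more agents does not remove the obstruction. Suppose the PS contacts up to $\sqrt n$ agents per sub-network at each fusion, on a schedule fixed in advance. Suppose it redistributes their pairs with arbitrary nonnegative, mass-preserving weights. If distances are measured from the contacted set, the same proof gives $T\ge\Gamma\lfloor1/(13p)\rfloor$ provided $(\Delta+1)^R\le\sqrt n/2$.

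The next two theorems show that no bidirectional topology is substantially worse. Put
$$\varepsilon=n^{-2250B},\qquad\tau=2Bn^6+\Gamma .$$
We have not optimized these constants.

**Theorem 2.** For every $M$, $\Gamma$ and failure pattern, $m_x[t]\ge\varepsilon^2/2$ for all agents $x$ and all $t\ge0$.

**Theorem 3.** For every $M$, $\Gamma$ and failure pattern,
$$\left\|\frac{z_x[t]}{m_x[t]}-\bar w\right\|\le\frac2{\varepsilon^2}(1-\kappa)^{\lfloor t/\tau\rfloor}\sum_y\|w_y-\bar w\|,$$
where
$$\kappa=\max\left\{\frac\varepsilon2,\ \frac{(2\Delta+2)^{-2\Gamma-4B-4}}{2M(2n)^4}\right\}.$$
Consequently, $T\le\tau\lceil\kappa^{-1}\log(8N/\varepsilon^2)\rceil$.

**Theorem 4.** Let $B\ge2$, $\Delta\ge3$ and $2\le M\le n$, with $n$ larger than an absolute constant. Let $T^*$ be the largest convergence time among systems with these parameters.

1. If each system uses $\Gamma=BD^*$, then $T^*=n^{\Theta(B)}$, with absolute implied constants.
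2. For any given $\Gamma\ge1$,
$$\log(T^*/\Gamma)=\Theta\big(\log n+B+\min\{\Gamma,B\log n\}\big),$$
with implied constants depending only on $\Delta$.

**Corollary 1.** Take two $(3,1/40)$-expanders on $n$ agents, with $n$ large and $B\ge2$. HPS with $\Gamma=BD^*$ has $T\ge\Gamma n^{\Omega(B)}$. If the PS is replaced by one lossy bidirectional link between the designated agents, the single-network algorithm has $T\le2^{O(B)}n^{O(1)}$.

**Remark 3.** For $B=\lceil\log n\rceil$, the two times are $n^{\Omega(\log n)}$ and $n^{O(1)}$. The gap remains even if HPS is charged only for its fusions. So the improvement of (1) under partitioning need not reflect an improvement of the algorithm.

## 5 State Estimation and Tracking

The estimation algorithm of [1] adds a local gradient to $z_x$ in each round and outputs a proximal projection of $z_x/m_x$. For a static target, their tracking algorithm subtracts a scaled gradient from $z_x$ and outputs the Euclidean projection of $z_x/m_x$ onto the constraint set.

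We use $z_x[0]=0$, the proximal function $\frac12\|w\|^2$, and their step sizes. These are $1/\sqrt t$ for estimation and $1/(\lambda_1t)$ for tracking, where $\lambda_1=\|\sum_xH_x^\top H_x\|$ and $H_x$ is the observation matrix of agent $x$.

**Theorem 5.**

1. Suppose each agent adds a vector of norm at most $L_0$ to its value in each round. Let $\bar z[t]$ be the sum of all additions through round $t$, divided by $N$. Then
$$\|z_x[t]/m_x[t]-\bar z[t]\|\le4NL_0\tau\varepsilon^{-3}\le NL_0\Gamma n^{O(B)}.$$
2. Take two copies of a $(\Delta,\theta)$-expander on $n$ agents, with $\Gamma=BD^*$ and with $n,B$ sufficiently large in terms of $\Delta,\theta$. There are a failure pattern and a noiseless, globally observable, static scalar problem on which both algorithms behave as follows. In every round $1\le t\le n^{c'B}$, some agent's estimate has error at least $1/2$, and some agent's running average has error at least $1/(2n)$. Here $c'>0$ depends only on $\Delta,\theta$.

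**Remark 4.** The quantity in part 1 is the one through which the network enters the dual-averaging analysis. Part 2 shows that an error bound of the form $C/\sqrt t$ for either algorithm needs $C\ge n^{\Omega(B)}$ when $B$ is large.

## 6 Conclusion

On fixed bidirectional networks, the factor $(\Delta+1)^{4BD^*}$ in the analysis of HPS can be replaced by $n^{O(B)}$, and the order of this exponent is optimal. At bounded degree the cost comes from periodic fusion, since a single network does not pay it. Our upper and lower bounds differ by a large constant factor in the exponent. They also say nothing about typical behavior under random losses. The sharp constant, and the effect of fusion times hidden from the adversary, remain to be studied.

## Appendix A. Hierarchical Consensus

### A.1 Matrix Construction

Fix a failure pattern. Each step of HPS is a stochastic matrix on the set of agents and buffers, so it describes the random motion of a *token*. Let $\Psi_{ax}(s,t)$ be the probability that a token in state $a$ at the end of round $s$ is held by $x$ at the end of round $t$. Summing over agents $y$, we have
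$$z_x[t]=\sum_yw_y\Psi_{yx}(0,t),\qquad m_x[t]=\sum_y\Psi_{yx}(0,t).$$

The *position* of a token is the agent holding it, or the receiver of the link whose buffer holds it. The token makes a *move* at each split at which an agent holds it. A move is a *loop* if the agent keeps the token. While the token remains in one sub-network, three facts hold.

- **(F1)** Its positions after successive moves form a Markov chain with kernel $P$.
- **(F2)** It makes at most two moves per round, and at least one in any $B$ consecutive rounds. Indeed, a buffered token is delivered within $B$ rounds and moves in the round of its delivery.
- **(F3)** Given its starting state, its first $k$ moves determine when move $k+1$ occurs. Hence the number of moves made by a given round is a stopping time of the chain in (F1).

### A.2 Auxiliary Lemmas

In Lemmas 1 and 2, $Q$ is a Markov kernel on a finite set. It is reversible with respect to a positive probability vector $\pi$, and its spectrum lies in $[0,1]$. Norms and inner products are those of $L^2(\pi)$. Fix a state $u$ and an integer $h\ge1$, and put $\Lambda=\log(2h/\pi(u))$.

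**Lemma 1.** There are nonnegative functions $f_0,\dots,f_h$ and numbers $a_0\ge\dots\ge a_h>0$ such that
$$f_0\le\mathbf 1_u,\qquad f_{j+1}\le Qf_j,\qquad Qf_j\ge e^{-a_j}f_j,\qquad\|f_j\|^2\ge e^{-6\Lambda},\qquad\sum_{j=0}^ha_j\le52\Lambda .$$

*Proof.* We maintain a function $0\le g\le1$ and a number $\mu>0$ with
$$Q(g^4)\ge e^{-4\mu}g^4.\tag{2}$$
Initially $g=\mathbf 1_u$ and $\mu=\Lambda$. Then (2) holds, because a nonnegative spectrum implies $Q(u,u)\ge\pi(u)$. We use two operations.

*Pruning.* This is applied when $\mu>\Lambda/(h+1)$ and $\langle g,Qg\rangle\ge e^{-\mu/4}\|g\|^2$. Put $\rho=e^{-\mu/2}$, and let $g'$ maximize $\langle f,(Q-\rho)f\rangle$ over $0\le f\le g$. Replace $(g,\mu)$ by $(g',\mu/2)$.

By reversibility, the partial derivative of the objective in coordinate $x$ is $2\pi(x)(Qg'-\rho g')(x)$. It is nonnegative wherever $g'(x)>0$, since that coordinate may be decreased. Thus $Qg'\ge\rho g'$ everywhere, and Jensen's inequality gives (2) for the new pair. Moreover,
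$$(1-\rho)\|g'\|^2\ge\langle g',(Q-\rho)g'\rangle\ge\langle g,(Q-\rho)g\rangle\ge(\sqrt\rho-\rho)\|g\|^2,$$
so
$$\|g'\|^2\ge\tfrac12e^{-\mu/4}\|g\|^2.\tag{3}$$

*Smoothing.* This is applied whenever pruning is not. Replace $g$ by $g'=(Q(g^4))^{1/4}$ and keep $\mu$. Applying $Q$ to (2) shows that (2) is preserved.

Hölder's inequality gives $Q(g^2)\le(Qg)^{2/3}(g')^{4/3}$ pointwise. Integrating against $\pi$ and using Hölder's inequality again yields $\|g\|^2\le\|Qg\|^{2/3}\|g'\|^{4/3}$. Therefore
$$\|g'\|^2\ge\|g\|^3/\|Qg\|\ge\|g\|^2 .$$
If $\mu>\Lambda/(h+1)$, then $\|Qg\|^2\le\langle g,Qg\rangle<e^{-\mu/4}\|g\|^2$, because pruning did not apply. In that case
$$\|g'\|^2\ge e^{\mu/8}\|g\|^2.\tag{4}$$

Run the procedure until it has smoothed $h+1$ times. Let $(g_j,\mu_j)$, for $0\le j\le h$, be the pairs just before the smoothings. Set $f_j=g_j^4$ and $a_j=4\mu_j$. Pruning only decreases $g$, so the first three assertions hold.

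The number $J$ of prunings satisfies $2^J\le2h$, and their values of $\mu$ sum to at most $2\Lambda$. By (3), at all times
$$\|g\|^2\ge\pi(u)(2h)^{-1}e^{-\Lambda/2}=e^{-3\Lambda/2}.$$
Jensen's inequality now gives $\|f_j\|^2\ge\|g_j\|^8\ge e^{-6\Lambda}$.

Finally, $\|g\|\le1$ at the end, so the product of the gains in (4) is at most $e^{3\Lambda/2}$. Hence the $\mu_j$ exceeding $\Lambda/(h+1)$ sum to at most $12\Lambda$. The others sum to at most $\Lambda$. ∎

**Lemma 2 (return at an adversarial speed).** Let $(Z_k)$ be a Markov chain with kernel $Q$ with respect to some filtration, with $Z_0=u$. Let $0=\nu_0<\nu_1<\dots<\nu_h$ be stopping times with $\nu_j-\nu_{j-1}\le K$. Then
$$\Pr(Z_{\nu_h}=u)\ge\big(\pi(u)/(2h)\big)^{110K}.$$

*Proof.* Take $f_j,a_j$ from Lemma 1. For each $j$, the process $e^{a_jk}f_j(Z_k)$ is a submartingale. Suppose two bounded stopping times satisfy $r\le\sigma'-\sigma\le r'$, for constant integers $r,r'\ge0$. Optional stopping between $\sigma+r$ and $\sigma'$ gives
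$$\mathbb Ef_j(Z_{\sigma'})\ge e^{-a_jr'}\,\mathbb E\,(Q^rf_j)(Z_\sigma).\tag{5}$$

Let $k=\lfloor h/2\rfloor$. For $j=0,\dots,k-1$, apply (5) between $\nu_{h-j-1}$ and $\nu_{h-j}$, with $r=1$ and $r'=K$. Since $f_0\le\mathbf 1_u$ and $Qf_j\ge f_{j+1}$,
$$\Pr(Z_{\nu_h}=u)\ge e^{-52K\Lambda}\,\mathbb Ef_k(Z_{\nu_{h-k}}).$$

Next, $k\le\nu_{h-k}\le K(k+1)$. Also $(k+1)a_k\le52\Lambda$, because the $a_j$ are nonincreasing. So (5) gives
$$\mathbb Ef_k(Z_{\nu_{h-k}})\ge e^{-52K\Lambda}(Q^kf_k)(u).$$

By reversibility and $Q^k\mathbf 1_u\ge f_k$,
$$(Q^kf_k)(u)=\langle Q^k\mathbf 1_u,f_k\rangle/\pi(u)\ge\|f_k\|^2\ge e^{-6\Lambda}.$$
The product of the three factors is at least $e^{-110K\Lambda}$. ∎

To apply Lemma 2 to HPS, we must allow for fusions that carry the token out of its sub-network.

**Lemma 3.** For each sub-network $i$ there is a positive integer $\tau_i\le Bn^6$ such that the following hold for all $u\in\mathcal V_i$ and $s\ge0$. All tokens start at the end of round $s$.

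- **(a)** If $s\le t\le s+\tau_i$, a token held by $u$ is again held by $u$ at the end of round $t$ with probability at least $n^{-2240B}$.
- **(b)** A token anywhere in sub-network $i$ is held by $u$ at the end of some round in $(s,s+\tau_i]$ with probability at least $(2n)^{-3}$. It is held by $u$ at the end of round $s+\tau_i$ with probability at least $\varepsilon$.
- **(c)** Two independent tokens anywhere in sub-network $i$ are held by the same agent at the end of some round in $(s,s+\tau_i]$ with probability at least $(2n)^{-1}(2\Delta+2)^{-4B-4}$.

*Proof.* Write $v=v_i$. After each loop at $v$, toss a fair coin and call the token *lost* on tails. A token held by $v$ at a fusion has just made a loop at $v$, and we use that coin to decide whether it goes to the PS. A token that is not lost therefore stays in the sub-network. Its positions follow the substochastic kernel $S$ obtained from $P$ by halving the entry $P(v,v)$.

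Let $\mathsf D=\operatorname{diag}(d_x+1)$ and let $\mathcal L$ be the graph Laplacian. The matrix
$$\mathsf D(I-S)=\mathcal L+\tfrac12e_ve_v^\top$$
is symmetric and positive definite. Call its inverse $\Phi$.

The displayed matrix maps $\mathbf 1$ to $\frac12e_v$, so $\Phi(\cdot,v)=2$. It follows that $\mathcal L\Phi(\cdot,y)=e_y-e_v$. Thus $\Phi(\cdot,y)$ is the voltage of a unit current from $y$ to $v$, with value $2$ at $v$. Effective resistances are at most $n-1$, so the maximum principle gives
$$2\le\Phi(x,y)\le n+1.\tag{6}$$
Since $(I-S)\Phi$ is diagonal, we also have
$$(S\Phi)(x,y)=\Phi(x,y)\qquad(x\ne y).\tag{7}$$

Let $\psi>0$ be the Perron vector of $S$, with $S\psi=(1-\lambda)\psi$. Then $\psi=\lambda\Phi\mathsf D\psi$. By (6), the row sums of $\Phi\mathsf D$ lie in $[2,(n+1)n^2]$, and
$$\max\psi\le n\min\psi,\qquad n^{-4}\le\lambda\le\tfrac12 .$$
Put $\ell=\lceil\log(2n^2)/\lambda\rceil$ and $\tau_i=B(\ell+2)$. Then
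$$\ell+2\le n^6,\qquad\lambda(\ell+2)\le6\log n,\qquad S^\ell\mathbf 1\le n(1-\lambda)^\ell\le\frac1{2n}.\tag{8}$$

*(a)* Assume $t>s$. Consider the Doob transform
$$\tilde P(x,y)=\frac{S(x,y)\psi(y)}{(1-\lambda)\psi(x)}.$$
It is a Markov kernel, reversible with respect to $\pi(x)\propto(d_x+1)\psi(x)^2$. We have $\pi(u)\ge n^{-4}$ and $\tilde P(u,u)\ge1/(2n)\ge n^{-2}$.

Let $(Y_k)$ be a $\tilde P$-chain started at $u$. Let $\nu(r)$ be the number of moves that a token following this path makes in rounds $s+1,\dots,r$. Put
$$h=\max\{0,\lfloor(t-s)/(2B)\rfloor-1\},\qquad\nu_j=\lceil\nu(s+2Bj)/2\rceil .$$
By (F2) and (F3), the $\nu_j$ have increments in $[1,2B]$ and are stopping times for the filtration $\sigma(Y_0,\dots,Y_{2k})$. Apply Lemma 2 to $Z_k=Y_{2k}$, with $Q=\tilde P^2$ and $K=2B$. As $2h\le n^6$, we get
$$\Pr(Y_{2\nu_h}=u)\ge n^{-2200B}.$$
This is trivially true when $h=0$.

Given this event, the next $8B$ moves are all loops with probability at least $n^{-16B}$. Fewer than $4B$ rounds separate $s+2Bh$ from $t$, and at least $2B$ do if $h\ge1$. Hence $2\nu_h<\nu(t)\le2\nu_h+8B$. So move number $\nu(t)$ is a loop at $u$ with probability at least $n^{-2216B}$ under $\tilde P$.

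A path of $k$ moves from $u$ to $u$ has $S$-weight equal to $(1-\lambda)^k$ times its $\tilde P$-probability. Here $k=\nu(t)\le2\tau_i$, so by (8) this factor is at least $e^{-4\lambda\tau_i}\ge n^{-24B}$. Summing over paths stopped at $\nu(t)$ proves (a).

*(b)* Follow the process equal to $\Phi(\text{position},u)$ until the token is lost, and to zero afterwards. By (7), it is a martingale until the position is $u$. Let $q$ be the probability of reaching $u$ within $\ell$ moves without being lost. Optional stopping, (6) and (8) give
$$2\le(n+1)\Big(q+\frac1{2n}\Big),\qquad\text{so}\qquad q\ge\frac1{2n}.\tag{9}$$

With probability at least $(2n)^{-2}$, the next two moves are loops and the token is not lost. One of two consecutive loops occurs in step 3 of a round, and the token is held by $u$ at the end of that round. By (F2), all this takes at most $\tau_i$ rounds, which proves the first claim. For the second claim, apply (a) from the first round at whose end $u$ holds the token, and note that $(2n)^{-3}n^{-2240B}\ge\varepsilon$.

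*(c)* Reveal the moves of the two tokens one at a time in chronological order, breaking ties in favor of the first token. Evaluate $\Phi$ at their two positions, and replace it by zero once either token is lost. By (7) and the symmetry of $\Phi$, this is a martingale until the positions coincide.

The first token makes at least $\ell$ moves in $B\ell$ rounds. As in (9), with probability at least $1/(2n)$ the positions coincide by round $s+B\ell$ with neither token lost.

With probability at least $(2\Delta+2)^{-4B-4}$, the next $2B+2$ moves of each token are loops and neither token is lost. Then, by (F2), the same agent holds both at the end of the $B$-th round after the coincidence. ∎

**Lemma 4.** Let $s\le t$. Suppose that a token is held by a designated agent at the end of round $s$, or that $t-s\ge Bn^6$. Then it is held by a designated agent at the end of round $t$ with probability at least $\varepsilon$.

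*Proof.* Let $\sigma$ be the first $r\ge s$ such that, at the end of round $r$, the token is in a sub-network $i$ with $t-r\le\tau_i$. This is a stopping time, and $\sigma\le t$.

If $t-\sigma=\tau_i$, apply Lemma 3(b) with $u=v_i$. Otherwise, we claim that $v_i$ holds the token at the end of round $\sigma$. For $\sigma=s$, this follows from the hypothesis, since then $t-s<Bn^6$. For $\sigma>s$, minimality shows that the token was not in sub-network $i$ one round earlier, so it has just arrived by a fusion. Now apply Lemma 3(a). ∎

### A.3 Proof of Theorem 1

**The failure pattern.** For each fusion round $t$ and each $k=1,\dots,R$, let
$$I_k=\{t-kb+1,\dots,t-(k-1)b\}.$$
During $I_k$, break all links, in both directions, between agents at distances $k-1$ and $k$ from the designated agent. All other links work.

Since $Rb<\Gamma$, the first round of every period is free of failures. Every outage lasts $b<B$ rounds, so Assumption 2 holds.

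**Few tokens reach the PS.** Define the *level* of an agent as its distance from the designated agent. The level of a buffer is the larger of the levels of its endpoints.

A split never lowers a token's level. During $I_k$, no delivery takes it from level at least $k$ to level below $k$. Hence a token that has level at least $k$ at any instant of $I_k$ enters $I_{k-1}$ with level at least $k-1$. By induction, its level is positive at the fusion.

Therefore a token held by the designated agent at the fusion has level below $k$ throughout $I_k$, for every $k$. Every buffer it occupies belongs to an operational link, so it moves in each of these $Rb$ rounds. All its positions in these rounds lie in the ball $U$ of radius $R$, and $|U|\le(\Delta+1)^R\le n/2$.

For a vector $f$ supported on $U$,
$$f^\top Pf\le(1-\theta)\|f\|_2^2+\frac\theta n\Big(\sum_xf(x)\Big)^2\le\Big(1-\frac\theta2\Big)\|f\|_2^2 .$$
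The restriction $P_U$ is symmetric and entrywise nonnegative, so its norm is at most $1-\theta/2$. By (F1), the probability of remaining in $U$ for $Rb$ moves is at most $\|P_U^{Rb}\mathbf 1\|_2\le p$. Thus, from any state at the start of a period,
$$\Pr(\text{a designated agent holds the token at the next fusion})\le p.\tag{10}$$
In particular, the designated agents hold total mass at most $Np$ at each fusion.

**Consensus is slow.** Give input $1$ to the agents of $\lfloor M/2\rfloor$ sub-networks, and input $0$ to the rest. The first group has $N_1\in[N/3,N/2]$ agents, so $\bar w\le1/2$.

Both $z$ and $m-z$ remain nonnegative. Each fusion removes at most $Np$ of $z$ from the first group and adds at most $Np$ of $m-z$ to it. After $k=\lfloor1/(13p)\rfloor$ fusions, the ratio of the group's total value to its total mass is at least
$$1-kNp/N_1\ge10/13>3/4 .$$
In round $k\Gamma+1$ all buffers are emptied, so some agent has ratio above $3/4$. The second split preserves this ratio, and no fusion follows because $\Gamma\ge2$. Hence $T>k\Gamma$.

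If instead no link fails, regularity shows that each designated agent holds mass $1/(\Delta+1)$ at every fusion. The same argument, with $1/n$ in place of $p$, gives $T\ge\Gamma\lfloor n/13\rfloor$. This proves the first assertion.

For $n\ge13$, the inequality $\max\{n,1/p\}\ge\sqrt{n/p}$ yields
$$T\ge\frac\Gamma{26}\,n^{1/4}e^{\theta Rb/4}.\tag{11}$$
When $\Gamma=BD^*$, take $b=B-1$ and $R=\lfloor\log_{\Delta+1}(n/2)\rfloor$. A ball of radius $R$ misses some agent, so $R<D^*$ and $Rb<\Gamma$. The second assertion follows from (11). ∎

### A.4 Proof of Theorem 2

Apply Lemma 4 to the tokens that start at the designated agents at time $0$. It shows that the designated agents hold total mass at least $M\varepsilon$ at the end of every round. A fusion preserves this total, so it leaves each of them with mass at least $\varepsilon/2$. The mass of a sub-network, including its buffers, is constant between fusions. It is therefore always at least $\varepsilon/2$.

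Let $x\in\mathcal V_i$. If $t\le\tau_i$, Lemma 3(a) gives $m_x[t]\ge\varepsilon$. Otherwise, apply Lemma 3(b) to the mass in sub-network $i$ at the end of round $t-\tau_i$. This gives $m_x[t]\ge\varepsilon^2/2$. ∎

### A.5 Proof of Theorem 3

Let $\delta(s,t)$ be the largest total variation distance between two rows of $\Psi(s,t)$. This coefficient is submultiplicative. We show that $\delta(s,s+\tau)\le1-\kappa$ for each of the two terms defining $\kappa$.

*First term.* There is a fusion round $t$ with $s+Bn^6\le t\le s+\tau$. By Lemma 4, a token with any starting state is sent to the PS in that round with probability at least $\varepsilon/2$. It is then placed uniformly on the designated agents. All rows of $\Psi(s,t)$ therefore dominate a common measure of mass $\varepsilon/2$.

*Second term.* Run two tokens independently until they share a state at the end of a round, and together afterwards. Consider these successive events.

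1. Within $Bn^6$ rounds, the first token is held by a designated agent at the end of a round. By Lemma 3(b), this has probability at least $(2n)^{-3}$.
2. It makes only loops until the next fusion. This has conditional probability at least $(\Delta+1)^{-2\Gamma}$.
3. That fusion places it in the sub-network where the second token ends the round. By independence, this has conditional probability at least $1/(2M)$.

Once the tokens are in the same sub-network, Lemma 3(c) bounds the probability that they meet within $Bn^6$ more rounds. The product of these four bounds is at least the second term of $\kappa$.

It follows that
$$\delta(s,t)\le(1-\kappa)^{\lfloor(t-s)/\tau\rfloor}.\tag{12}$$
Since $\sum_y(w_y-\bar w)=0$,
$$z_x[t]-\bar w\,m_x[t]=\sum_y(w_y-\bar w)\big(\Psi_{yx}(0,t)-\Psi_{xx}(0,t)\big).$$
Bound each difference by (12), divide by $m_x[t]$, and use Theorem 2. ∎

### A.6 Proofs of Theorem 4 and Corollary 1

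**Upper bounds.** For $M\le n$, Theorem 3 gives
$$\log(T/\Gamma)\le O(\log n+\log B)+O\big(\min\{B\log n,\ \log n+(\Gamma+B)\log(2\Delta+2)\}\big).$$
This yields both upper bounds of Theorem 4. For part 1, note that $BD^*\le Bn$.

**Lower bounds.** Use $(3,1/40)$-expanders on $n'$ agents, where $n'\in\{n-1,n\}$ is even. Part 1 follows from Theorem 1.

For part 2, first let $\Gamma\ge2$. Put
$$R_0=\lfloor\log_4(n'/2)\rfloor,\qquad b=\min\{B,\Gamma\}-1,\qquad R=\min\{R_0,\lfloor(\Gamma-1)/b\rfloor\}.$$
Then $\frac14\min\{\Gamma,BR_0\}\le Rb<\Gamma$, and (11) gives
$$\log(T^*/\Gamma)=\Omega\big(\log n+\min\{\Gamma,B\log n\}\big).\tag{13}$$

For $\Gamma=1$, use paths of $n$ agents with the designated agent at one end, and the inputs of Section A.3. Information crosses at most one link per round, so $T\ge n-1$ and (13) holds again.

If $\Gamma>B$, then (13) already accounts for the term $B$. Suppose $\Gamma\le B$. Let each sub-network be a single edge that works only in rounds divisible by $B$. Give input $1$ to the designated agents and $0$ to the others. By symmetry, fusions have no effect.

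A token changes agent at each delivery unless it looped at all of the intervening splits. There are at least $2B-1$ such splits, so this has probability at most $2^{1-2B}$. After $4^{B-2}$ deliveries, each agent holds mass $1$, of which at least $7/8$ comes from one input. Its error is then at least $3/8$. Hence $T^*/\Gamma\ge4^{B-2}$, which together with (13) proves part 2. ∎

**Corollary 1.** The lower bound is Theorem 1. The joined network has $2n$ agents and degrees at most $4$. Apply Theorem 3 to it with $M=1$. Since fusion then has no effect, we may take $\Gamma=1$, and the second term of $\kappa$ gives $T\le2^{O(B)}n^{O(1)}$. ∎

## Appendix B. State Estimation and Tracking

### B.1 Proof of Theorem 5, Part 1

Let $g_y[r]$ be the vector added by agent $y$ in round $r$. Let $q_{y,r}$ be the probability that a token created with it is held by $x$ at the end of round $t$. By linearity,
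$$z_x[t]-m_x[t]\bar z[t]=\sum_{r\le t}\sum_yg_y[r]\big(q_{y,r}-m_x[t]/N\big).$$
Both $q_{y,r}$ and $m_x[t]/N$ are convex combinations of the entries in column $x$ of $\Psi(r,t)$. They therefore differ by at most $\delta(r,t)$. By (12), the sum has norm at most $NL_0\tau/\kappa\le2NL_0\tau/\varepsilon$. Theorem 2 completes the proof. ∎

### B.2 Proof of Theorem 5, Part 2

Choose the same designated agent in both copies. Use the failure pattern of Section A.3, with $b=B-1$ and $R=\lfloor\log_{\Delta+1}(n/2)\rfloor$.

Let the constraint set be $[-1,1]$ and the true state be $1$. Set $H_x=1$ for the agents of the second copy outside the ball $U$, and $H_x=0$ for all other agents. There is no noise. In both algorithms, each addition to $z_x$ has magnitude at most $2$ and vanishes unless $H_x=1$. The estimate $w_x[t]$ lies in $[-1,1]$ and satisfies $|w_x[t]|\le|z_x[t]/m_x[t]|$.

Bound (10) also holds for a token created outside $U$ in the middle of a period. If it is created before the windows $I_k$ begin, the proof is unchanged. If it is created during them, its level exceeds $R$ and it cannot arrive in time. So each addition reaches the first copy by round $t$ with probability at most $tp$. Hence
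$$\sum_{x\in\mathcal V_1}|z_x[t]|\le2nt^2p .$$

By symmetry, fusions do not change the masses, and the first copy always has mass $n$. A token whose moves in the last $\min\{B,t\}$ rounds were all loops is held by an agent. By (F2),
$$\sum_{x\in\mathcal V_1}m_x[t]\ge n(\Delta+1)^{-2B}.$$

In every round, some $x\in\mathcal V_1$ therefore has $|w_x[t]|\le2t^2p(\Delta+1)^{2B}$. This is at most $1/2$ whenever
$$t\le t_*:=\tfrac12\,p^{-1/2}(\Delta+1)^{-B}.$$
Since $p=\sqrt n\,e^{-\theta R(B-1)/2}$, we have $t_*\ge n^{c'B}$ for sufficiently large $n$ and $B$. This proves the claim about the estimates.

Finally, the errors $1-w_x[r]$ are nonnegative, and their sum over $\mathcal V_1$ is at least $1/2$ in each round $r\le t_*$. Averaging over $r\le t$ and over the $n$ agents of $\mathcal V_1$ shows that some running average has error at least $1/(2n)$. ∎
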